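\documentclass{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{process}{Process}
\setlist[enumerate]{label=\alph*.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Threshold and the Critical Window for Adaptable $k$-Colorability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Give each edge of an Erd\H{o}s--R\'enyi random graph one of $k$ colors uniformly at random. A $k$-coloring of the vertices is adapted if no edge shares its color with both of its ends. For $k=2$, Snow showed that adapted colorings disappear at average degree $2$, within a window of width $O(n^{-1/3})$. We treat every fixed $k\ge3$. We prove that there is a sharp threshold at a constant average degree $d_k$, and that the critical window has width $\Theta(n^{-1/2})$. For all sufficiently large $k$ we determine $d_k$ exactly, as a zero of an explicit survey propagation functional. In particular, $d_k=2k^2\ln k-k-\frac32\ln k+\frac1{12}+o(1)$ as $k\to\infty$. The exact value comes from computing the effect of one new vertex on a weighted count of the clusters of adapted colorings.
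\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph whose edges are colored, not necessarily properly, from $[k]=\{1,\dots,k\}$. A vertex coloring $\sigma:V\to[k]$ is \textit{adapted} if no edge of color $i$ has both ends colored $i$, for any $i$. If such a $\sigma$ exists, the edge-colored graph is \textit{adaptably $k$-colorable}. We ask when this happens in the following model, studied by Snow \cite{Sno}.

\begin{definition}
The random graph $\mathcal G(n,p,k)$ is obtained from $\mathcal G(n,p)$ by giving the edges independent uniform colors from $[k]$.
\end{definition}

An event holds \textit{with high probability (w.h.p.)} if its probability tends to $1$ as $n\to\infty$. Our starting point is the case of two colors.

\begin{theorem}[Snow \cite{Sno}]\label{thm:snow}
Let $\lambda_n\to\infty$ with $\lambda_n\ll n^{1/3}$. W.h.p.\ $\mathcal G(n,2(1-\lambda_nn^{-1/3})/n,2)$ is adaptably $2$-colorable and $\mathcal G(n,2(1+\lambda_nn^{-1/3})/n,2)$ is not.
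\end{theorem}

The proof in \cite{Sno} rests on alternating paths, along which the color of one vertex forces the color of the next. With three or more colors a single edge forces nothing, and we know of no earlier determination of the threshold for any $k\ge3$.

\subsection{Related Work}

\subsubsection*{Adaptable Coloring}
Adaptable colorings were introduced by Hell and Zhu \cite{HZ}, with an adversary coloring the edges. Finding an adapted coloring amounts to covering $V$ by one independent set from each of the $k$ monochromatic graphs. In this form the notion is also known as cooperative coloring \cite{AHHS}.

\subsubsection*{Thresholds and Critical Windows}
Theorem~\ref{thm:snow} parallels the window for random $2$-SAT found by Bollob\'as et al.\ \cite{BBCKW}, inside which Ravelomanana \cite{Rav} has computed the limiting probability. For $k$-SAT with $k\ge3$, Friedgut \cite{Fri} proved sharpness around a location that may depend on $n$, and Carenini \cite{CarA,CarB} proved that this location converges. Preprints of OpenAI \cite{OAIa,OAIb} bound the time gained by deleting a variable or a clause, and show that the window contains $\Theta(\sqrt n)$ clauses. Section~\ref{sec:window} adapts the constraint replacement of \cite{Fri,CarA}, the deletion estimates of \cite{OAIa,OAIb}, and the interpolation of Bayati, Gamarnik and Tetali \cite{BGT}.

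\subsubsection*{Clusters and Survey Propagation}
Statistical physics predicts that near the threshold the solutions form well separated clusters, and that the threshold is the density at which their exponential growth rate vanishes \cite{MPZ,MP,MMZ}. For $k$-SAT this value was established by Ding, Sly and Sun \cite{DSS} for large $k$, and in a recent preprint of Achlioptas and Vorobyev \cite{AV} for all $k\ge3$. For proper colorings, see the upper bound of Coja-Oghlan \cite{CO} and the lower bound of Coja-Oghlan and Vilenchik \cite{CV}. Panchenko \cite{PanB} treats the M\'ezard--Parisi formula for diluted Potts models.

We borrow several ideas from this literature. The weighted cluster count is that of M\'ezard and Parisi \cite{MP}, and our cores and separation estimates are modeled on \cite{CV}. Computing a free energy by adding one vertex is the scheme of Aizenman, Sims and Starr \cite{ASS}. Our contraction argument is in the spirit of Talagrand's treatment of high temperature $k$-SAT \cite{Tal}, and takes place in exchangeable limits like those of \cite{PanA}.

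\subsection{Results}

In Section~\ref{sec:window} we obtain the counterpart of Theorem~\ref{thm:snow} for every remaining number of colors.

\begin{theorem}\label{thm:window}
Fix $k\ge3$. There are $d_k\in(0,\infty)$ and a sequence $d_k(n)\to d_k$ such that, whenever $\lambda_n\to\infty$ with $\lambda_n\ll n^{1/2}$:
\begin{enumerate}
\item $\mathcal G(n,(d_k(n)-\lambda_nn^{-1/2})/n,k)$ is w.h.p.\ adaptably $k$-colorable.
\item $\mathcal G(n,(d_k(n)+\lambda_nn^{-1/2})/n,k)$ is w.h.p.\ not adaptably $k$-colorable.
\end{enumerate}
In particular $p=d_k/n$ is a sharp threshold. The width $n^{-1/2}$ cannot be replaced by any $o(n^{-1/2})$.
\end{theorem}

Our main result identifies $d_k$ when $k$ is large. Given $d>0$ and a law $\pi$ on $[0,1)$, take independent variables $N_1,\dots,N_k\sim\mathrm{Poisson}(d/k)$ and $\eta,\tilde\eta,\eta_{ij}\sim\pi$. Put $P_i=\prod_{j\le N_i}(1-\eta_{ij})$, and define
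\[
\mathcal R_d\pi=\text{the law of }\ \frac{P_1\prod_{i\ge2}(1-P_i)}{1-\prod_{i}(1-P_i)},\qquad
\Sigma(d,\pi)=\E\ln\Big(1-\prod_{i}(1-P_i)\Big)-\frac d2\,\E\ln(1-\eta\tilde\eta).
\]
Informally, $\eta$ is the fraction of clusters in which a vertex is frozen to a given color, and $P_i$ is the fraction in which color $i$ is available to a new vertex.

\begin{theorem}\label{thm:exact}
There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. For each $d\in[2k^2\ln k-2k,\,2k^2\ln k]$, the iterates of $\mathcal R_d$ started from the point mass at $1/k$ converge weakly to a law $\pi_d$. The threshold $d_k$ is the smallest zero of $d\mapsto\Sigma(d,\pi_d)$ in this interval. Moreover, as $k\to\infty$,
\[
d_k=2k^2\ln k-k-\tfrac32\ln k+\tfrac1{12}+o(1).
\]
\end{theorem}

We do not compute $k_0$ or identify $d_k$ for $3\le k<k_0$, and we give no rate for the convergence $d_k(n)\to d_k$.

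Section~\ref{sec:rec} collects the properties of the recursion that we need. In Section~\ref{sec:clusters} we show that, near the threshold, all colorings with few uncolored vertices fall into rigid, distant clusters. In Section~\ref{sec:count} we compute the growth rate of a weighted count of these clusters, assuming that it is positive. The main difficulty is that one new vertex might change which vertices are frozen throughout a cluster. To handle this we record whether a vertex is frozen under \emph{some} bounded random perturbation, which a new vertex cannot alter. We then prove that the perturbations make no difference. Section~\ref{sec:locate} finishes the proof by a continuity argument.

\section{Probability Preliminaries}

\subsection{Notation}
An \textit{$i$-edge} is an edge of color $i$. A set $J$ is \textit{$i$-independent} if it spans no $i$-edge, and $N_i(J)$ is the set of vertices with an $i$-edge to $J$. A \textit{partial coloring} is a map $\sigma:V\to\{0,\dots,k\}$ such that $\sigma_i:=\sigma^{-1}(i)$ is $i$-independent for each $i\in[k]$. Let $H(\sigma)=|\sigma_0|$ be its number of uncolored vertices, and let $H(G)=\min_\sigma H(\sigma)$.

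In Section~\ref{sec:window}, $k\ge3$ is fixed. From Section~\ref{sec:rec} onward $k$ is large, $L=\ln k$, and $n$ is large in terms of all other parameters. There, error terms such as $O(L/k^2)$ and $k^{o(1)}$ refer to $k\to\infty$ and are uniform in the other parameters, while $o(n)$ and $O(n^{-2})$ refer to $n\to\infty$. We write $\|X\|_a=(\E|X|^a)^{1/a}$.

\subsection{A Poisson Model}
Let $\GG(n,c)$ be the multigraph on $[n]$ in which each pair independently receives Poisson$(c/n)$ edges of each color. Conditioned on having no parallel edges, it is $\mathcal G(n,p,k)$ with $p/(1-p)=kc/n$. For bounded $c$ the conditioning event has probability bounded away from $0$. It therefore suffices to prove our w.h.p.\ statements for $\GG(n,c)$, with $d=kc$. The \textit{block} of a vertex consists of its edges to smaller vertices. The $n$ blocks are independent.

\subsection{Inequalities and Concentration Bounds}
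Besides the inequalities of Harris, Paley--Zygmund and Burkholder, we use the following standard bounds \cite{BLM}.
\begin{itemize}
\item If $X$ is a sum of independent indicators, then $\Pp[X\ge t]\le(e\E X/t)^t$.
\item If the $X_i\ge0$ are independent, then $\Pp[\sum X_i\le\sum\E X_i-t]\le\exp(-t^2/(2\sum\E X_i^2))$.
\item (McDiarmid) If changing one block changes $X$ by at most $1$, then each tail of $X-\E X$ at $t$ is at most $e^{-2t^2/n}$.
\item (Efron--Stein) If $X^v$ does not depend on the block of $v$, then $\operatorname{Var}X\le\sum_v\E(X-X^v)^2$.
\end{itemize}

\section{A Sharp Threshold and the Critical Window}\label{sec:window}

This section proves Theorem~\ref{thm:window}. We first find a threshold for coloring all but $o(n)$ vertices, and then bound the time gained by leaving a vertex uncolored.

\begin{lemma}\label{lem:limit}
The ratio $H(\GG(n,c))/n$ converges in probability to a constant $h(c)$. The function $h$ is nondecreasing, and $c_k:=\sup\{c:h(c)=0\}$ lies in $(0,\infty)$.
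\end{lemma}
\begin{proof}
Split $[n]$ into parts of sizes $n_1,n_2$. Interpolate the edge rates linearly from the disjoint union of $\GG(n_1,c)$ and $\GG(n_2,c)$ to $\GG(n,c)$. A new $i$-edge raises $H$, by one, exactly when both ends have color $i$ in every optimal partial coloring. If part $j$ contains $f_{ij}$ such vertices, the derivative of $\E H$ is
\[
c\sum_i\E\Big[\frac1n\binom{f_{i1}+f_{i2}}2-\frac1{n_1}\binom{f_{i1}}2-\frac1{n_2}\binom{f_{i2}}2\Big]\le kc,
\]
by Cauchy--Schwarz. Thus $\E H+kc$ is subadditive in $n$. Fekete's lemma and McDiarmid's inequality give the convergence.

If $c<1/k$, then w.h.p.\ each component has at most one cycle, so $H=0$. The expected number of partial colorings with $H\le n/2$ is at most $(k+1)^ne^{-cn/(8k)+O(1)}$, so $h(c)>0$ for large $c$.
\end{proof}

Fix $\Lambda=c_k+1$. Let edges of each color arrive on each pair at rate $n^{-2}$, and let $G_t$ be the graph at time $t$, so that $G_{cn}\sim\GG(n,c)$. Let $T_r$ be the first time that $H(G_t)>r$, capped at $\Lambda n$. Define $T_r^v\ge T_r$ in the same way for $G_t-v$.

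Given $X\subseteq V$ with $|X|\ge n/2$, an \textit{$l$-test} is a constraint $\sigma(x)\ne l$ with $x$ uniform in $X$. A family of tests and edges \textit{kills} a set $\mathcal S$ of partial colorings if no member of $\mathcal S$ respects all of them.

\begin{lemma}\label{lem:life}
Let $\lambda\ge1$, and suppose that Poisson$(\lambda)$ independent $l$-tests kill $\mathcal S$ with probability at least $q$. Then the time $\tau$ needed for fresh $l$-edges inside $X$ to kill $\mathcal S$ satisfies $\E\min(\tau,\Lambda n)^2=O(\lambda^4q^{-4})$.
\end{lemma}
\begin{proof}
Put $\theta=128\lambda/q$. We may assume $\theta\le n$. Consider any nonempty set $\mathcal S'$, and suppose $x|X|$ vertices of $X$ have color $l$ in all its members. One test kills $\mathcal S'$ with probability $x$. We claim that the edges arriving in time $\theta$ do so with probability at least $x-64/\theta$. This is trivial if $x\le64/\theta$. Otherwise $x|X|\ge2$, and the probability is at least $1-e^{-z}\ge z/(1+z)$, where $z=\theta x^2/16\ge2x$. This is at least $x$ when $x\le1/2$, and at least $1-64/\theta$ when $x>1/2$.

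Replace the tests one at a time by such batches of edges, conditioning each time on all the other constraints. It follows that Poisson$(\lambda)$ batches kill $\mathcal S$ with probability at least $q/2$. By independent repetition and Wald's identity, $\E\tau\le2\theta\lambda/q$. Finally $\Pp[\tau>2j\E\tau]\le2^{-j}$, since disjoint time intervals are independent.
\end{proof}

\begin{lemma}\label{lem:delay}
Uniformly in $n$, $r$ and $v$, we have $\E(T_r^v-T_r)^2=O(1)$.
\end{lemma}
\begin{proof}
Let $N$ be the neighborhood of $v$ in $G_{\Lambda n}$. Expose the edges of $G_{\Lambda n}$ inside $N\cup\{v\}$ with their arrival times, and say there are $|N|+\kappa$ of them. Put $X=V\setminus(N\cup\{v\})$ and $\lambda=\Lambda(|N|+1)$. The degree of $v$ is Poisson with bounded mean, and given it, $\Pp[\kappa\ge j]=O((\deg(v)^2/n)^j)$ for $j=1,2$. So we may discard the event that $\kappa\ge2$ or $|X|<n/2$, which has probability $O(n^{-2})$.

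Call a color $i$ \textit{clean} if each vertex of $N_i(\{v\})$ meets exactly one exposed edge. Let $g$ count the pairs $(i,l)$ with $i$ clean and $l\ne i$. If $\kappa=0$ then $g=k(k-1)\ge6$. If $\kappa=1$ then at most two colors are not clean, so $g\ge2$.

Fix $\rho:N\to\{0,\dots,k\}$. Let $\mathcal S_t$ be the set of partial colorings of $G_t-v$ that extend $\rho$ and have $H\le r$. Let $T^\rho$ be the capped time at which it becomes empty, so that $T_r^v=\max_\rho T^\rho$. For each of the $g$ pairs, consider the $l$-edges of $G_{\Lambda n}$ from $\rho_i\cap N_i(\{v\})$ to $X$. Their ends in $X$ form a Poisson family of $l$-tests with mean at most $\lambda$. These $g$ families are independent. They are also independent of the process $(\mathcal S_t)$, since an $l$-edge at a vertex of color $i$ imposes no constraint.

If a member of $\mathcal S_t$ passes the family $(i,l)$, we can recolor $\rho_i\cap N_i(\{v\})$ with $l$ and give $v$ color $i$. Hence, when $T_r<T^\rho$, all $g$ families kill $\mathcal S_{T_r}$.

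Let $q_t$ be the maximum over $l$ of the probability that Poisson$(\lambda)$ fresh $l$-tests kill $\mathcal S_t$. It is nondecreasing. Let $t_j$ be the first time that $q_t>2^{-j}$, with $t_0=\infty$. If $T_r<T^\rho$, then $t_j\le T_r<t_{j-1}$ for some $j\ge1$. Given $(\mathcal S_t)$, the event $T_r<\min(t_{j-1},T^\rho)$ has probability at most $2^{-(j-1)g}$, because all families must kill the last value of $\mathcal S_t$ before that time. Lemma~\ref{lem:life}, applied at the stopping time $t_j$, now gives
\[
\E(T^\rho-T_r)_+^2\le\sum_{j\ge1}2^{-(j-1)g}\,O\big(\lambda^4\min(16^j,n^2)\big).
\]
This is $O(\lambda^4)$ if $\kappa=0$ and $O(\lambda^4n)$ if $\kappa=1$. Sum over the $(k+1)^{|N|}$ choices of $\rho$ and average over the exposed edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Suppose $T_{r+1}>T_r$, and take an optimal partial coloring just before time $T_{r+1}$. Each of its $r+1$ uncolored vertices $v$ has $T_r^v\ge T_{r+1}$. Therefore $(r+1)(T_{r+1}-T_r)^2\le\sum_v(T_r^v-T_r)^2$, and Lemma~\ref{lem:delay} yields
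\[
\E[T_{\lfloor\delta n\rfloor}-T_0]\le\sum_{1\le r\le\delta n}O(\sqrt{n/r})=O(\sqrt\delta\,n).
\]
For $c<c_k$ and any $\delta>0$, w.h.p.\ $T_{\lfloor\delta n\rfloor}>cn$. For $c>c_k$, w.h.p.\ $T_0\le cn$. Letting $\delta\to0$ shows that $T_0/n\to c_k$ in probability. By Efron--Stein, $\operatorname{Var}T_0=O(n)$. Parts (a) and (b) follow from Chebyshev's inequality, with $d_k=kc_k$ and $d_k(n)=k\E T_0/n$.

Finally, the total variation distance between $\mathcal G(n,p,k)$ and $\mathcal G(n,p',k)$ equals that between their edge counts. It tends to $0$ if $p=\Theta(1/n)$ and $|p-p'|=o(n^{-3/2})$. So the window cannot be narrower.
\end{proof}

\section{The Survey Recursion}\label{sec:rec}

From now on $c=2kL-b$ with $0\le b\le2$, and $y\in[L^2,\infty]$. We need a version of the recursion in which each color has its own law and an uncolored vertex has weight $e^{-y}$. The proofs for this section are calculations, and are given in Appendix~\ref{app:rec}.

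Given laws $\pi_1,\dots,\pi_k$ on $[0,1]$, take independent $N_i\sim\mathrm{Poisson}(c)$ and $\eta_{ij}\sim\pi_i$. Put
\begin{equation}\label{eq:rec}
P_i=\prod_{j\le N_i}(1-\eta_{ij}),\qquad Z=1-(1-e^{-y})\prod_i(1-P_i),\qquad \eta_i'=\frac{P_i\prod_{l\ne i}(1-P_l)}Z .
\end{equation}
Also let $Z_{il}=1-\prod_{j\ne i,l}(1-P_j)$. This is a lower bound for $Z$ that does not involve the colors $i$ and $l$.

\begin{definition}
The law of $\eta\in[0,1]$ is \textit{balanced} if $|k\E\eta-1|\le5k^{-0.05}$ and $k\E\eta^2\le3L^{-2/3}$. Its \textit{excess} is $\sup_{t\ge3L}(\Pp[1-\eta<e^{-t}]-e^{-4t})_+$. It is \textit{admissible} if it is balanced and has excess $0$.
\end{definition}

\begin{lemma}\label{lem:P}
Let $\pi_i$ be balanced with excess at most $\xi$.
\begin{enumerate}
\item $\E P_i=k^{-2}(1+O(k^{-0.04}))$, and $\|P_i\|_a\le k^{-2+o(1)}$ for each fixed $a$.
\item $\Pp[P_i<k^{-3}]\le1-k^{-0.05}$.
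\item $\Pp[P_i<e^{-t}]\le c\xi+e^{-t/(2L)}$ for $t\ge\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Z}
If all $\pi_i$ are admissible, then $\|kZ-1\|_a=O(k^{-0.04})$ and $\|1/Z_{il}\|_a=O(k)$ for each fixed $a$.
\end{lemma}

To compare several runs of \eqref{eq:rec}, suppose each color $i$ is given the law of a triple $(\eta,\tilde\eta,\hat\eta)$ with admissible marginals. Run \eqref{eq:rec} on the three coordinates with the same $N_i$, and write $\Delta X=X-\tilde X$. Let $\delta_i=\E\Delta\eta$ and $D_i=\E(\Delta\eta)^2$ under the law of color $i$. Put
\[
\bar\delta=\frac1k\sum_i\delta_i,\qquad\Gamma^2=\max_i\delta_i^2+\frac1k\max_iD_i .
\]

\begin{lemma}\label{lem:contract}
For every color $i$:
\begin{enumerate}
\item $\E\big[(1+Z\tilde Z/\hat Z^2)(\Delta\eta_i')^2\big]\le k^{o(1)}\Gamma^2$.
\item $\E\Delta\eta_i'=-2L(\delta_i-\bar\delta)+O(k^{-0.03}\Gamma)$.
\end{enumerate}
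Consequently, if $D_i\le k^{o(1)}\Gamma^2$ and $\delta_i=\E\Delta\eta_i'+O(k^{-0.03}\Gamma)$ for all $i$, then $\Gamma=0$.
\end{lemma}

\begin{lemma}\label{lem:fixed}
Started with every $\pi_i$ equal to the point mass at $1/k$, the iterates of \eqref{eq:rec} converge to an admissible fixed point $\pi_{y,c}$. With $Z$ and independent $\eta,\tilde\eta$ drawn according to this law, put
\[
\Psi(y,c)=\E\ln Z-\frac{kc}2\,\E\ln\big(1-(1-e^{-y})\eta\tilde\eta\big).
\]
Then $\Psi$ is jointly continuous, including at $y=\infty$, and
\begin{equation}\label{eq:expand}
\Sigma(kc,\pi_{kc})=\Psi(\infty,c)=\frac{b-1}{2k}\Big(1-\frac1k\Big)-\frac{3L}{4k^2}+\frac1{24k^2}+o(k^{-2}).
\end{equation}
\end{lemma}

\section{Clusters in the Solution Space}\label{sec:clusters}

Put $\epsilon=k^{-1.1}$, and restrict $c$ to $\mathcal I=[2kL-1-2k^{-0.1},\,2kL]$. A partial coloring is \textit{low} if $H(\sigma)\le\epsilon n$. A vertex set is \textit{even} if its size is within $5k^{-1.05}n$ of $n/k$. For a list $U$ of pairs in $V\times\{0,\dots,k\}$, let
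\[
H_U(\sigma)=H(\sigma)+\sum_{(v,i)\in U,\ i\ge1}\one[\sigma(v)=i]-\sum_{(v,0)\in U}\one[\sigma(v)=0].
\]
Since a vertex can be uncolored at cost $1$, the pair $(v,i)$ in effect forbids color $i$ at $v$. The pair $(v,0)$ in effect deletes $v$.

\begin{definition}\label{def:tame}
A graph is \textit{tame} if its low colorings split into at most $e^{5L\epsilon n}$ \textit{clusters}, each equipped with even sets $K_i\subseteq W_i$ for $i\in[k]$, so that:
\begin{enumerate}
\item Two low colorings differ on at most $n/10$ vertices if they share a cluster, and on at least $9n/10$ otherwise.
\item The sets $W_i,W_i'$ of distinct clusters satisfy $|W_i\cap W_i'|\le3L^{-2/3}n/k$.
\item If $\tau$ minimizes $H_U$ over a cluster and $v$ is at distance more than $2|U|$ from all vertices in $U$, then $\one[v\in K_i]\le\one[\tau(v)=i]\le\one[v\in W_i]$.
\end{enumerate}
\end{definition}

The goal of this section is the following.

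\begin{lemma}\label{lem:tame}
Uniformly for $c\in\mathcal I$, the graph $\GG(n,c)$ is tame with probability $1-O(n^{-2})$.
\end{lemma}

\subsection{Covers}
A \textit{cover} is a tuple $I=(I_1,\dots,I_k)$ in which $I_i$ is a maximal $i$-independent set and at most $\epsilon n$ vertices lie in no $I_i$. Every low coloring extends to a cover. Let $M$ be the set of vertices lying in two or more $I_i$. A tuple that misses at most $\epsilon n$ vertices is \textit{regular} if $||I_i|-n/k|\le4k^{-1.05}n$ and $|M\cap I_i|\le5L\epsilon n$ for all $i$. A low coloring $\sigma$ contained in a regular cover has $|I_i\setminus\sigma_i|\le6L\epsilon n$, so its classes are even.

\begin{lemma}\label{lem:first}
The expected number of covers is at most $e^{4L\epsilon n}$. With probability $1-e^{-\Omega(n)}$ there are at most $e^{5L\epsilon n}$ covers and all are regular. Also $c_k\le2kL-1/2$.
\end{lemma}
\begin{proof}
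Write $|I_i|/n=\alpha_i=(1+x_i)/k$. Then
\begin{equation}\label{eq:cover}
\Pp[I\text{ is a cover}]=\prod_ie^{-\frac cn\binom{|I_i|}2}(1-e^{-c\alpha_i})^{n-|I_i|}.
\end{equation}
Bounding the convex function $(1-\alpha)e^{-c\alpha}$ below by its tangent at $1/k$ gives
\[
2L\alpha_i-\frac c2\alpha_i^2-(1-\alpha_i)e^{-c\alpha_i}\le\frac Lk+\frac{b/2-1}{k^2}-\frac L{2k}x_i^2+O(Lk^{-3}).
\]
Fix a color $j$. Give each uncovered vertex the extra weight $k^{-3}$, and sum over the memberships of each vertex separately. For the tuples missing at most $\epsilon n$ vertices this gives
\[
\sum_Ik^{-2\sum|I_i|}e^{|M\cap I_j|}\le k^{3\epsilon n}\big((1+k^{-2})^k-1+O(k^{-3})\big)^n=e^{n(3L\epsilon-L+1/(2k)+O(k^{-2}))}.
\]
Together these bounds show that
\[
\E\sum_{I\text{ cover}}\exp\Big(\frac{nL}{2k}\sum_ix_i^2+|M\cap I_j|\Big)\le e^{n((b-1)/(2k)+3L\epsilon+O(L/k^2))}\le e^{4L\epsilon n}.
\]
Markov's inequality gives the claims about covers. For covers that miss no vertex the term $3L\epsilon$ is absent, and the exponent is negative at $b=1/2$.
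\end{proof}

\subsection{A Peeling Process}
Fix a regular tuple $I$, and let $\Pp_I$ be the law of $\GG(n,c)$ given that $I$ is a cover. A \textit{check} is a pair $(w,i)$ with $w\notin I_i$. Its \textit{head} is $w$. Its \textit{blockers} are the ends in $I_i$ of the $i$-edges at $w$, listed with multiplicity in random order. Under $\Pp_I$ the checks are independent. Each has a Poisson$(c\alpha_i)$ number of uniform blockers, conditioned to be positive.

Call a graph \textit{sparse} if, for all $X$ with $|X|\le k^{-1.02}n$ and all $f:X\to[k]$, at most $200|X|$ edges $uv$ inside $X$ have color $f(u)$ or $f(v)$. For $|X|=s$, the $j$th factorial moment of this edge count is at most $(2cs^2/n)^j$ under both $\Pp$ and $\Pp_I$. So under either law the graph fails to be sparse with probability at most
\[
\sum_{1\le s\le k^{-1.02}n}\big[(ekn/s)(cs/n)^{200}\big]^s=O(n^{-2}).
\]

Let $T=10^6$, and call a check \textit{weak} if it has fewer than $2T$ blockers.

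\begin{process}[Peel]\mbox{}
\begin{enumerate}[label=\arabic*.]
\item Let $R_0$ consist of $M$ and the heads and blockers of all weak checks. Set $R=R_0$.
\item While some check that is neither weak nor fired has fewer than $1000$ blockers outside $R$, \emph{fire} it: add its head and its blockers to $R$.
\item Return $K_i=I_i\setminus R$ and $W_i=V\setminus N_i(K_i)$.
\end{enumerate}
\end{process}

The $K_i$ are disjoint, and $K_i\subseteq I_i\subseteq W_i$. By construction,
\begin{equation}\label{eq:core}
K_j\subseteq N_i(K_i)\text{ for }j\ne i,\quad\text{and each vertex of }N_i(K_i)\text{ has at least $1000$ $i$-edges to }K_i .
\end{equation}
Say that $I$ has a \textit{large core} if $|W_i\setminus K_i|\le k^{-1.08}n$ for all $i$.

\begin{lemma}\label{lem:core}
Under $\Pp_I$, the probability that the graph is sparse but $I$ has no large core is at most $(k+1)e^{-k^{-1.09}n}$. Also, w.h.p.\ at most $3k^{-2}n$ checks fire.
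\end{lemma}
\begin{proof}
A check is weak with probability $k^{-2+o(1)}\le k^{-1.9}$. At most $3n$ checks have color $i$ or head in $I_i$. Outside an event of probability $ke^{-k^{-1.09}n}$, for each $i$ at most $k^{-1.09}n$ of these are weak, and so $|R_0\cap I_i|=O(k^{-1.09})n$.

Condition on such an outcome of the weak checks. Call any other check \textit{risky} if at least $T$ of its first $2T$ blockers lie in $R_0$. Checks are risky independently, with probability at most $(4k^{-0.08})^T\le k^{-4}$. Hence for $\xi\in[k^{-2},k^{-1.09}]$, at most $\xi n$ checks are risky except with probability $e^{-\xi n}$.

In that case, suppose $m=\lceil2\xi n\rceil$ checks have fired. Their heads together with $R\setminus R_0$ form a set of at most $1000m$ vertices. The fired checks that are not risky give at least $Tm/2$ distinct edges inside this set. Each such edge has the color of the unique $I_i$ containing its blocker, so the graph is not sparse. Thus fewer than $m$ checks fire in a sparse graph. Every vertex of $W_i\setminus I_i$ heads a weak or fired check of color $i$. Taking $\xi=k^{-1.09}$ and $\xi=k^{-2}$ gives the two claims.
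\end{proof}

\subsection{Separating the Clusters}
Let $\tau$ be a low coloring with even classes. Color $i$ is \textit{near} if $|I_i\setminus\tau_i|\le k^{-1.04}n$, and \textit{far} if $|I_i\cap\tau_i|\le2L^{-2/3}n/k$. For near $i$, put
\[
A_i=K_i\setminus\tau_i,\qquad B_i=\tau_i\cap N_i(K_i),
\]
and let $A$ and $B$ be the unions of these sets over the near colors. We have $|A_i\cup B_i|\le3k^{-1.04}n$, and every $i$-edge from $B_i$ to $K_i$ ends in $A_i$. In a sparse graph, \eqref{eq:core} therefore gives
\begin{equation}\label{eq:expansion}
|B'|\le\tfrac14|N_i(B')\cap A_i|\qquad\text{for all }B'\subseteq B_i .
\end{equation}

\begin{lemma}\label{lem:gap}
Outside an event of $\Pp_I$-probability at most $e^{-k^{-1.05}n}$, the following holds. If the graph is sparse and $I$ has a large core, then for every such $\tau$ either all colors are near or all are far.
\end{lemma}
\begin{proof}
Given that $I_i$ is $i$-independent, its maximality is an increasing event. By Harris' inequality,
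\begin{equation}\label{eq:harris}
\Pp_I[J\text{ is $i$-independent}]\le\exp\Big(-\frac c{2n}(|J|^2-|J\cap I_i|^2)+o(n)\Big).
\end{equation}
Different colors are independent under $\Pp_I$. We exclude three cases by first moment bounds.

\textbf{Case 1: some color $i$ is neither near nor far.} Then $|I_i\setminus\tau_i|=sn/k$ with $k^{-0.04}\le s\le1-L^{-2/3}$, and $|\tau_i\setminus I_i|=(1+O(k^{-0.01}))sn/k$. There are at most $\exp(\frac{sn}k(L+2\ln\frac1s+O(1)))$ choices of $\tau_i$. Each is $i$-independent with probability at most $\exp(-\frac{sn}k(L(2-s)-O(1)))$. Since $L(1-s)-2\ln\frac1s\to\infty$ uniformly in this range, the expected total is at most $e^{-k^{-1.04}n}$.

In the other two cases every color is near or far. Let $F$ be the set of far colors, and let $f=|F|$. A subscript $F$ denotes a union over $F$.

\textbf{Case 2: $1\le f\le k/4$.} Let $X=\tau_F\setminus K_F$. By \eqref{eq:core}, $A\subseteq X\cup B\cup\tau_0$ and $K_F\setminus\tau_F\subseteq B\cup\tau_0$. By \eqref{eq:expansion}, $4|B|\le|A|$, so $3|B|\le|X|+\epsilon n$. The sets $K_i$ and $\tau_i$ are even, so
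\[
|X|\le|K_F\setminus\tau_F|+10fk^{-1.05}n\le|X|/3+O(fk^{-1.05})n .
\]
Hence for some $i\in F$ the set $J=\tau_i\cap I_F$ has size $(1+O(k^{-0.05}))n/k$. As $|I_F|\le n/3$, \eqref{eq:harris} bounds the expected number of such $i$-independent sets by $\exp(\frac nk(1-\ln3+o(1)))$.

\textbf{Case 3: $k/4<f<k$.} Let $g=k-f$. The near classes and $\tau_0$ can be chosen in $e^{o(g/k)n}$ ways. They leave $mn$ vertices, where $m=f/k+O(gk^{-1.05})$, and these can be given far colors in $f^{mn}$ ways. Put $\rho_i=|I_i\cap\tau_i|/n$. By \eqref{eq:harris} and convexity, each choice is valid with probability at most $\exp(-\frac{cn}2(m^2/f-\sum_F\rho_i^2)+o(n))$.

The colors with $\rho_i\le k^{-1.6}$ contribute $o(1/k)$ to $c\sum\rho_i^2$. The fraction of choices with prescribed larger values $\rho_i$ is at most
\[
\prod_i\binom{|I_i|}{\rho_in}f^{-\rho_in}\le\prod_ie^{-L\rho_in/3},
\]
where the products run over those colors. This outweighs their contribution, because $c\rho_i=o(L)$. So the expected number of colorings $\tau$ has exponential rate at most
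\[
m\ln f-\frac{cm^2}{2f}+o(g/k)=\frac fk\Big(\ln\frac fk+\frac b{2k}\Big)+o(g/k)\le-\frac g{10k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The failure probabilities in Lemmas~\ref{lem:core} and~\ref{lem:gap} remain exponentially small when multiplied by the expected number of covers. So with probability $1-O(n^{-2})$ the graph is sparse, the conclusions of Lemma~\ref{lem:first} hold, and every cover has a large core and satisfies the dichotomy of Lemma~\ref{lem:gap}. Two low colorings then differ on at most $n/10$ or at least $9n/10$ vertices, which defines the clusters. All low colorings inside one cover share a cluster, so there are at most $e^{5L\epsilon n}$ clusters. For each cluster, extend one member to a cover and take its sets $K_i,W_i$. Parts (a) and (b) follow.

For (c), note that all colors are near for $\tau$. Let $X$ be a component of the graph induced on $A\cup B$. Give each vertex of $A_i\cap X$ color $i$, and uncolor $X\setminus A$. The result is a partial coloring, since every vertex of $\tau_i$ with an $i$-edge to $A_i\cap X$ lies in $B_i\cap X$. By \eqref{eq:core}, $A\setminus B\subseteq\tau_0$. So $H$ falls by $|A\cap X|-|B\cap X|$, which is at least $\frac35|X|$ by \eqref{eq:expansion}. The new coloring lies in the same cluster. As $\tau$ minimizes $H_U$, at least $\frac35|X|$ pairs of $U$ sit on $X$. Thus $A\cup B$ lies within distance $2|U|$ of the vertices in $U$.
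\end{proof}

\section{Counting the Clusters}\label{sec:count}

Let $L^2\le y<\infty$. For a cluster $C$ of a tame graph, let $H(C)$ and $H_U(C)$ denote minima over $C$. Put
\[
Y=\sum_Ce^{-yH(C)},\qquad F=\ln(1+Y),
\]
with $F=0$ for graphs that are not tame. Let $f_n(y,c)=\E F(\GG(n,c))$ and $\Phi(y,c)=\liminf_nf_n(y,c)/n$.

The clusters with $H(C)>\epsilon n/2$ contribute at most $e^{-\epsilon n}$ to $Y$. Suppose two tame graphs, each on $n$ or $n+1$ vertices, agree after deleting $t\ge1$ vertices. Then
\begin{equation}\label{eq:lip}
|F(G)-F(G')|\le(y+1)t .
\end{equation}
Indeed, if $t\le\epsilon n/3$, then uncoloring those vertices maps the remaining clusters of either graph injectively to clusters of the other, at cost at most $t$. For larger $t$ we use $F\le6L\epsilon n$.

Extend $F$ from the tame graphs to a Lipschitz function of the blocks. McDiarmid's inequality then shows that $F=f_n+o(n)$ w.h.p. By \eqref{eq:lip} and the bound $|\partial_yF|\le n$, the functions $f_n/n$ are asymptotically equicontinuous, and $\Phi$ is continuous.

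The rest of this section proves the following lemma, and we assume its hypotheses throughout.

\begin{lemma}\label{lem:main}
Let $c$ lie in the interior of $\mathcal I$, and suppose $\Phi(y,c)>0$. Then $\Phi(y,c)=\Psi(y,c)$ and $\limsup_n|\partial_yf_n(y,c)|/n=O(ke^{-y})$.
\end{lemma}

We first pass to a limit and describe the effect of a new vertex. We use this description three times: to bound tails, to rule out interactions between distant constraints, and to identify the limit. Each time we bound a quantity over \emph{all} limits, because every limit is obtained from another by adding a vertex.

\subsection{Limit States}
Let $c_n\to c$ and $G\sim\GG(n,c_n)$. W.h.p.\ $G$ is tame and $Y\ge e^{\Phi n/2}$. Choose a cluster $C$ with probability $e^{-yH(C)}/Y$. No cluster has probability above $1/Y$, so two independent choices are w.h.p.\ distinct.

Assign independent uniform vertices $v_1,v_2,\dots$ to the \textit{sites} $1,2,\dots$. The \textit{row} of $C$ is the function
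\[
e(U)=H_U(C)-H(C)
\]
on finite sets $U\subset\NN\times\{0,\dots,k\}$, where site $j$ stands for $v_j$. Rows are integer valued with $|e(U)|\le|U|$, so they lie in a compact space. Given $G$ and $(v_j)$, the row has a law $\mu_n$. A \textit{limit state} is a subsequential distributional limit $\mu$ of these random measures, for any sequence $c_n\to c$. Its law is invariant under injective relabelings of the sites. We write $\mu(\cdot)$ for averaging over the row, while $\Pp$ and $\E$ also average over $\mu$.

For $i\in[k]$ and $U$ avoiding site $j$, the \textit{marginal cost} $e(U\cup\{(j,i)\})-e(U)$ is $0$ or $1$. Let $s(j,i)$ be its value at $U=\emptyset$. In a finite graph, this indicates that $v_j$ has color $i$ in every optimal member of $C$. Let $\ell(j,i)$ and $r(j,i)$ be the minimum and maximum of the marginal cost over all such $U$. Define the \textit{survey}
\[
\eta(j,i)=\mu\big(r(j,i)\mid r(j',\cdot),\ j'\ne j\big).
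\]
Draw finitely many rows independently from $\mu$. Their values $(\ell,s,r,\eta)(j,\cdot)$ form an exchangeable sequence in $j$. By de Finetti's theorem, this sequence is i.i.d.\ given its limiting empirical law, which we call the \textit{profile}. For one row, let $\pi_i$ be the limiting empirical law of $\eta(\cdot,i)$.

Part (b) below is a limiting form of the pinning lemma (see \cite{CKPZ}).

\begin{lemma}\label{lem:state}
Let $S$ be a fixed infinite set of sites. In every limit state, almost surely:
\begin{enumerate}
\item $\ell$ and $r$ are unchanged if $U$ is restricted to sites in $S$.
\item Under $\mu$, given $r|_S$, the vectors $r(j,\cdot)$ for $j\notin S$ are independent, with means $\eta(j,\cdot)$.
\item The densities of $\ell(\cdot,i)$ and $r(\cdot,i)$ are within $5k^{-1.05}$ of $1/k$, and each $\pi_i$ is balanced.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The restricted maximum is at most $r$, and has the same law by relabeling. The minimum is handled in the same way.

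(b) Fix $j$ and a function $g$. By relabeling and martingale convergence, $\mu(g(r(j,\cdot))\mid r|_S)$ has the same $L^2$ norm for all infinite $S\not\ni j$. Nested projections with equal norms coincide. So conditioning on $r|_S$ gives the same result as conditioning on all sites other than $j$, which proves (b).

(c) Append the marks $\one[v_j\in K_i]$ and $\one[v_j\in W_i]$ to the rows, and pass to a further subsequence. Boundedly many uniform vertices are w.h.p.\ far apart. By Definition~\ref{def:tame}(c), both $\ell$ and $r$ therefore lie between the two marks. This gives the densities. By (b), the differences $r(j,i)-\eta(j,i)$ are orthogonal for distinct $j$, so the mean of $\pi_i$ is the density of $r(\cdot,i)$.

Put $x=3L^{-2/3}/k$. Two independent rows come from distinct clusters, so by Definition~\ref{def:tame}(b) the density of $r(\cdot,i)\tilde r(\cdot,i)$ is almost surely at most $x$. For $j>m$, let $\eta_m(j,i)=\mu(r(j,i)\mid r|_{[m]})$. Drawing both rows from one atom of $r|_{[m]}$ shows that the density of $\eta_m(\cdot,i)^2$ is at most $x$. Now $\E|\eta_m(j,i)-\eta(j,i)|$ does not depend on $j>m$, and it tends to $0$ with $m$ by martingale convergence. Hence the second moment of $\pi_i$ is at most $x$.
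\end{proof}

\subsection{Adding a Vertex}
Let $\mu^+$ be any limit state, with its sites renamed $\{0\}\cup\NN$. Deleting the vertex at site $0$ leaves a Poisson graph whose parameter again tends to $c$. Along a further subsequence this graph gives a limit state $\mu$, whose sites we rename $\NN\sqcup([k]\times\NN)$.

Take independent $N_l\sim\mathrm{Poisson}(c)$. The sites $(l,1),\dots,(l,N_l)$ represent the \textit{$l$-neighbors} of the deleted vertex. Let $U_l$ be the set of pairs that forbid color $l$ at them. For $U$ on the sites $\NN$ and $U_0$ on the site $0$, put
\begin{equation}\label{eq:cavity}
\bar e(U\cup U_0)=\min\Big\{e(U)+\one[(0,0)\notin U_0],\ \min_{l\in[k]}\big(e(U\cup U_l)+\one[(0,l)\in U_0]\big)\Big\}.
\end{equation}
Let $e^+=\bar e-\bar e(\emptyset)$ and $w=\exp(-y\bar e(\emptyset))\in\{1,e^{-y}\}$. Then $\mu^+$ may be realized as \textit{the law of $e^+$ when $e$ is drawn from $w\,d\mu/\mu(w)$}.

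To see this, recall that clusters with $H(C)>\epsilon n/2$ have negligible weight. By Definition~\ref{def:tame}(a), restriction matches the other clusters of the two graphs, and changing boundedly many vertices of a nearly optimal member does not leave its cluster. The terms of \eqref{eq:cavity} correspond to leaving the new vertex uncolored and to giving it color $l$. Given $(N_l)$, the operation is continuous, so it passes to the limit.

\begin{lemma}\label{lem:keep}
Almost surely $r^+=r$ and $\eta^+=\eta$ at all sites in $\NN$.
\end{lemma}
\begin{proof}
Adding $(j,i)$ to $U$ raises each term of \eqref{eq:cavity} by at most $r(j,i)$, so $r^+\le r$. Since $\bar e(U\cup\{(0,0)\})=e(U)$, Lemma~\ref{lem:state}(a) gives $r^+\ge r$.

Let $\mathcal F_j$ be generated by $r$ on $\{j,j+1,\dots\}$, and let $w_j=\mu(w\mid\mathcal F_j)\ge e^{-y}$. By Lemma~\ref{lem:state}(b),
\[
\eta^+(j,i)-\eta(j,i)=\mu\big((w_j-w_{j+1})r(j,i)\mid\mathcal F_{j+1}\big)/w_{j+1}.
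\]
This tends to $0$ in $L^1$ by reverse martingale convergence. Its law does not depend on $j$, so it vanishes.
\end{proof}

From now on $P_l,Z,Z_{il},\eta_i'$ are computed by \eqref{eq:rec} from the surveys $\eta(\cdot,l)$ of the $l$-neighbors. Given $\mu$ and $(N_l)$, they are functions of $r|_\NN$. Given the profile, they are distributed as in Section~\ref{sec:rec}.

For $U$ on $\NN$, let $a_l(U)=\one[e(U\cup U_l)=e(U)]$ indicate that color $l$ is available. By \eqref{eq:cavity}, $w=1$ exactly when some $a_l(\emptyset)=1$, and
\begin{equation}\label{eq:marg}
e^+(U\cup\{(0,i)\})-e^+(U)=a_i(U)\prod_{l\ne i}(1-a_l(U)).
\end{equation}
Let $\underline a_l$ indicate that no $l$-neighbor has $r(\cdot,l)=1$. Let $\overline a_l$ indicate that none has $\ell(\cdot,l)=1$. Adding the pairs of $U_l$ one at a time shows that $\underline a_l\le a_l(U)\le\overline a_l$. Under $\mu$, given $r|_\NN$, the $\underline a_l$ are independent with means $P_l$. If $\underline a_l=1$, then $w=1$ and $r^+(0,i)=0$ for every $i\ne l$. Consequently
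\begin{equation}\label{eq:lower}
\mu(w\mid r|_\NN)\ge1-\prod_l(1-P_l),\qquad1-\eta^+(0,i)\ge\max_{l\ne i}P_l .
\end{equation}

\subsection{The Profiles are Admissible}

\begin{lemma}\label{lem:adm}
In every limit state, almost surely every $\pi_i$ is admissible.
\end{lemma}
\begin{proof}
Let $\xi$ be the least number that almost surely bounds the excess of every $\pi_i$ in every limit state. Fix $t$. Suppose that $\phi$ almost surely bounds $\Pp[P_l<e^{-t}]$ given the profile, for all $l$ and all limit states. We claim that almost surely
\begin{equation}\label{eq:tail}
\pi_i(1-\eta<e^{-t})\le e^t\phi^{k-1}.
\end{equation}
Let $\mathcal A$ be the set of rows that violate \eqref{eq:tail}. By Lemma~\ref{lem:keep}, it is the same event for $\mu^+$ and $\mu$. It is determined by $r|_\NN$ and is invariant under finite permutations of the sites. Suppose $\mu(\mathcal A)>0$ with positive probability, and condition on this event.

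A row drawn from $\mu^+(\cdot\mid\mathcal A)$ still has exchangeable surveys. So it satisfies $1-\eta^+(0,i)<e^{-t}$ with probability greater than $e^t\phi^{k-1}$. By \eqref{eq:lower}, this requires the event $\mathcal E=\{\max_{l\ne i}P_l<e^{-t}\}$. Put $\beta=\mu(\mathcal E\mid\mathcal A)$. A row drawn from $\mu(\cdot\mid\mathcal A)$ also has exchangeable surveys, and its profile obeys the same almost sure bounds, so $\E\beta\le\phi^{k-1}$. The weight $\mu(w\mid r|_\NN)$ is at most $1$ on $\mathcal E$ and at least $e^{-t}$ off it. Hence
\[
\mu^+(\mathcal E\mid\mathcal A)\le\frac\beta{\beta+(1-\beta)e^{-t}}\le e^t\beta .
\]
Taking expectations gives a contradiction, and \eqref{eq:tail} follows.

Take $t=3L$ and use Lemma~\ref{lem:P}(b). Then the left side of \eqref{eq:tail} is at most $e^{-k^{0.9}}$, for this and all larger $t$. Thus $\xi\le e^{-k^{0.9}}$, and no $t\le\sqrt k$ contributes to the excess.

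Suppose $\xi>0$, and put $t_*=2L\ln(1/(c\xi))\ge\sqrt k$. For $\sqrt k\le t\le t_*$, Lemma~\ref{lem:P}(c) bounds the left side of \eqref{eq:tail} by $e^t(2e^{-t/(2L)})^{k-1}\le e^{-4t}$. By right continuity this holds for all such $t$ at once. For $t>t_*$, the left side is at most $e^{-4t_*}=(c\xi)^{8L}\le\xi/2$. So $\xi\le\xi/2$, a contradiction.
\end{proof}

\subsection{Distant Constraints do not Interact}
The two quantities in the next proof play the role of the ``bugs'' in the stability analysis of \cite{MMZ}.

\begin{lemma}\label{lem:stable}
In every limit state, almost surely $\ell=s=r$.
\end{lemma}
\begin{proof}
Let $\kappa_0$ and $\kappa_1$ be the suprema, over limit states and colors, of $\Pp[s(1,i)<r(1,i)]$ and $\Pp[\ell(1,i)<s(1,i)]$. Put $u_l=\overline a_l-\underline a_l$. We claim that, at the pair $(0,i)$,
\begin{equation}\label{eq:bugs}
w\one[s^+<r^+]\le\overline a_i\sum_{l\ne i}u_l+e^{-y}u_i,\qquad
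w\one[\ell^+<s^+]\le\overline a_i\sum_{l\ne i}u_l+a_i(\emptyset)u_i .
\end{equation}
Indeed, if \eqref{eq:marg} depends on $U$, then $\overline a_i=1$. If moreover $u_l=0$ for all $l\ne i$, then these colors are never available, and $u_i=1$. In that case $s^+=a_i(\emptyset)$, and $s^+=0$ forces $w=e^{-y}$.

Condition on the profile. By Lemma~\ref{lem:state}(c), $\overline a_l$ has mean at most $2k^{-2}$. By Poisson thinning, the mean of $u_l$ is at most $2k^{-2}c$ times the density of $\{\ell(\cdot,l)<r(\cdot,l)\}$. If $a_i(\emptyset)=1$, then every $i$-neighbor has $s(\cdot,i)=0$. So the mean of $a_i(\emptyset)u_i$ is at most $2k^{-2}c$ times the density of $\{s(\cdot,i)<r(\cdot,i)\}$.

Divide \eqref{eq:bugs} by $\mu(w)$ and take expectations. Each term involves at most two colors $i,l$. By \eqref{eq:lower} and Jensen's inequality, $1/\mu(w)\le\mu(1/Z_{il})$, and we evaluate this on a second row. Given the joint profile of the two rows, that factor is independent of the $i$-neighbors and $l$-neighbors. Its mean is $O(k)$ by Lemmas~\ref{lem:adm} and~\ref{lem:Z}. As $e^{-y}\le1/k$, we obtain
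\[
\kappa_0\le O(L/k)(\kappa_0+\kappa_1),\qquad\kappa_1\le O(L/k)(\kappa_0+\kappa_1)+O(L)\kappa_0 .
\]
Hence $\kappa_0+\kappa_1\le O(L^2/k)(\kappa_0+\kappa_1)$, and both vanish.
\end{proof}

Thus $a_l(U)=\underline a_l$ for all $U$. By Lemma~\ref{lem:state}(b) and \eqref{eq:marg},
\begin{equation}\label{eq:exact}
\mu(w\mid r|_\NN)=Z,\qquad\eta^+(0,i)=\eta_i' .
\end{equation}

\subsection{Identifying the Limit}

\begin{lemma}\label{lem:rs}
In every limit state, almost surely the surveys do not depend on the row, and $\pi_i=\pi_{y,c}$ for all $i$.
\end{lemma}
\begin{proof}
Draw three rows $e,\tilde e,\hat e$ from $\mu$. Let $\Pi$ be the joint profile of the surveys of the first two, and define $\delta_i,D_i,\Gamma$ from $\Pi$ as in Section~\ref{sec:rec}. By \eqref{eq:exact}, the surveys of two rows of $\mu^+$ are obtained by reweighting with $\Theta=Z\tilde Z/\mu(Z)^2$. By Lemma~\ref{lem:keep}, their joint profile is still $\Pi$. Under $\mu^+$, site $0$ is exchangeable with the other sites, so
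\[
\delta_i=\frac{\E[\Theta\,\Delta\eta_i'\mid\Pi]}{\E[\Theta\mid\Pi]},\qquad D_i=\frac{\E[\Theta(\Delta\eta_i')^2\mid\Pi]}{\E[\Theta\mid\Pi]} .
\]
By Jensen's inequality, a convex function of $\mu(Z)$ is at most the average over $\hat e$ of the same function of $\hat Z$. Given the joint profile of all three rows, the results of Section~\ref{sec:rec} apply. Lemma~\ref{lem:Z} and H\"older's inequality give $\E[(\Theta-1)^2\mid\Pi]=O(k^{-0.08})$. Lemma~\ref{lem:contract}(a) then gives $D_i\le k^{o(1)}\Gamma^2$ and, by Cauchy--Schwarz, $\delta_i=\E[\Delta\eta_i'\mid\Pi]+O(k^{-0.03}\Gamma)$. By the last part of that lemma, $\Gamma=0$. So two independent rows have the same surveys.

It follows that $\Theta=1$, and that $(\pi_1,\dots,\pi_k)$ is almost surely a fixed point of \eqref{eq:rec}. Couple each $\pi_i$ with $\pi_{y,c}$ so as to minimize $D_i$. The recursion produces another coupling of the same laws. Hence $D_i\le\E(\Delta\eta_i')^2$ and $\delta_i=\E\Delta\eta_i'$, and Lemma~\ref{lem:contract} again gives $\Gamma=0$.
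\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $G\sim\GG(n,cn/(n+1))$. Adding a vertex to $G$ gives $\GG(n+1,c)$. Adding instead a Poisson number of uniform edges, with mean tending to $kc/2$, gives $\GG(n,c)$. All three graphs are tame with probability $1-O(n^{-2})$. By \eqref{eq:lip}, the two increments of $F$ are therefore uniformly integrable. Since $Y\to\infty$ in probability, we may compute them as increments of $\ln Y$, along any subsequence that gives a limit state.

By \eqref{eq:exact} and Lemma~\ref{lem:rs}, the mean of the first increment tends to $\E\ln\mu(w)=\E\ln Z$, computed under $\pi_{y,c}$.

A new $i$-edge is respected by forbidding color $i$ at one of its ends. By Lemma~\ref{lem:stable}, the costs of such pairs add up. So an $i$-edge between sites $j,j'$ costs $r(j,i)r(j',i)$, and the costs of several edges add. By Lemmas~\ref{lem:state}(b) and~\ref{lem:rs}, the vectors $r(j,\cdot)$ are independent under $\mu$. The mean of the second increment therefore tends to $\frac{kc}2\E\ln(1-(1-e^{-y})\eta\tilde\eta)$. Subtracting gives $f_{n+1}(y,c)-f_n(y,c)\to\Psi(y,c)$, and so $\Phi=\Psi$.

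Finally, $|\partial_yF|$ is at most the mean of $H(C)$ for a random cluster. Deleting an uncolored vertex of an optimal member of $C$ lowers $H(C)$. So $H(C)/n$ is at most the fraction of vertices whose deletion does this. By \eqref{eq:cavity}, site $0$ has that property exactly when $w=e^{-y}$. Under $\mu^+$ this has probability at most $e^{-y}\E[1/Z]=O(ke^{-y})$.
\end{proof}

\section{Locating the Threshold}\label{sec:locate}

To apply Lemma~\ref{lem:main} we need one point at which $\Phi$ is positive. Put $c_-=2kL-1-k^{-0.1}$. The following second moment estimate is proved in Appendix~\ref{app:start}.

\begin{lemma}\label{lem:start}
$\Phi(L^2,c_-)\ge\epsilon/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Convergence of the iterates is part of Lemma~\ref{lem:fixed}. By Lemma~\ref{lem:limit} and the bound on the number of clusters,
\begin{equation}\label{eq:upper}
\Phi(y,c)\le\max\{0,\,5L\epsilon-yh(c)\}.
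\end{equation}
We first increase $y$ at $c=c_-$. As long as $\Phi(\cdot,c_-)$ is positive on $[L^2,y)$, Lemma~\ref{lem:main} and Fatou's lemma give $\Phi(y,c_-)\ge\epsilon/3-O(ke^{-L^2})\ge\epsilon/4$. By continuity this holds for all $y\ge L^2$. Then \eqref{eq:upper} forces $h(c_-)=0$. With Lemma~\ref{lem:first}, we get $c_-\le c_k\le2kL-1/2$.

Next let $c_-\le c<c'<c_k$, and sprinkle edges on $G\sim\GG(n,c)$ to obtain $\GG(n,c')$. (A similar count appears for $k$-SAT in \cite{Con}.) W.h.p.\ the larger graph has an adapted coloring. It lies in a cluster $C$ of $G$ with $H(C)=0$, and by Definition~\ref{def:tame}(c) it gives color $i$ to all of $K_i$. For a fixed $C$, the probability that no sprinkled $i$-edge lands inside $K_i$, for any $i$, is at most $e^{-(c'-c)n/(3k)}$. So w.h.p.\ $G$ has at least $e^{(c'-c)n/(4k)}$ clusters with $H(C)=0$. By Lemma~\ref{lem:main},
\begin{equation}\label{eq:positive}
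\Psi(y,c)=\Phi(y,c)\ge\frac{c_k-c}{4k}\qquad\text{for all finite }y\ge L^2 .
\end{equation}
Letting $y\to\infty$ shows that $\Psi(\infty,\cdot)>0$ on $[c_-,c_k)$. By \eqref{eq:expand}, it is also positive on $[2kL-2,c_-]$.

For each $c\in(c_k,2kL)$ we have $h(c)>0$, so $\Phi(y,c)=0$ for large $y$ by \eqref{eq:upper}. Let $c(y)>c_-$ be the first zero of $\Phi(y,\cdot)$ after $c_-$. Together with \eqref{eq:positive}, this shows $c(y)\to c_k$ as $y\to\infty$. On $[c_-,c(y))$ we have $\Phi=\Psi$, so $\Psi(y,c(y))=0$ by continuity. Hence $\Psi(\infty,c_k)=0$, and $d_k=kc_k$ is the smallest zero.

Setting \eqref{eq:expand} equal to zero gives $kb=k+\frac32L-\frac1{12}+o(1)$, and $d_k=2k^2L-kb$.
\end{proof}

\appendix

\section{Survey Recursion Proofs}\label{app:rec}

Write $m$ and $q$ for the first two moments of a law, $S=\sum_lP_l$, and $Q_i=P_i\prod_{l\ne i}(1-P_l)$.

\begin{proof}[Proof of Lemma~\ref{lem:P}]
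We have $\E P_i=e^{-cm}$. For an integer $a$,
\[
\E P_i^a=\exp\big(c(\E(1-\eta)^a-1)\big)\le\exp\Big(-acm+\binom a2cq\Big).
\]
Here $cm=2L+O(Lk^{-0.05})$ and $cq\le6L^{1/3}$. This gives (a), and (b) follows from the Paley--Zygmund inequality.

For (c), let $X=-\ln(1-\eta)$. Obtain $X'$ by setting $X$ to $0$ on an event of probability $\xi$ where it is largest. Then $\Pp[X'>t]\le e^{-4t}$ for $t\ge3L$. If $X'\le3L$, then $e^{X'/L}-1\le7X'/L\le28\eta$. Hence $c\E(e^{X'/L}-1)\le60L$. Except with probability $c\xi$, the variable $-\ln P_i$ is a Poisson sum of copies of $X'$. By Markov's inequality, that sum exceeds $t$ with probability at most $e^{60L-t/L}\le e^{-t/(2L)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
By Lemma~\ref{lem:P}(a) and Burkholder's inequality, $\|S-\E S\|_a\le k^{-3/2+o(1)}$, so $\|kS-1\|_a=O(k^{-0.04})$. The first claim follows from $|Z-S|\le S^2+e^{-y}$.

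The lower tail bound for nonnegative sums gives $\Pp[Z_{il}<1/(3k)]\le\exp(-k^{1-o(1)})$. For $t\ge\sqrt k$, Lemma~\ref{lem:P}(c) gives $\Pp[Z_{il}<e^{-t}]\le e^{-(k-2)t/(2L)}$. Integrating these two bounds proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
For color $l$ we have $\|P_l\|_2=e^{-cm+cq/2}$ and $\E P_l\tilde P_l=\|P_l\|_2\|\tilde P_l\|_2e^{-cD_l/2}$. Also $|q-\tilde q|\le\sqrt{D_l/k}$, by Cauchy--Schwarz and balance. Therefore
\begin{equation}\label{eq:dP}
\|\Delta P_l\|_2^2=(\|P_l\|_2-\|\tilde P_l\|_2)^2+2\|P_l\|_2\|\tilde P_l\|_2(1-e^{-cD_l/2})\le k^{-2+o(1)}\Gamma^2 .
\end{equation}

(a) We have $Z\Delta\eta_i'=\Delta Q_i-\tilde\eta_i'\Delta Z$ and $\tilde Z\Delta\eta_i'=\Delta Q_i-\eta_i'\Delta Z$. Telescope the products and use $\eta_i'\le\min(1,P_i/Z_{il})$. This gives
\[
\max(Z,\tilde Z)|\Delta\eta_i'|\le2|\Delta P_i|+2\sum_{l\ne i}\Big(\frac{P_i}{Z_{il}}+\frac{\tilde P_i}{\tilde Z_{il}}\Big)|\Delta P_l| .
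\]
Divide by $Z$ or by $\hat Z$, and in each term bound this divisor below by $Z_{il}$ or $\hat Z_{il}$. Color $i$, color $l$ and the remaining colors are independent. So by \eqref{eq:dP} and Lemmas~\ref{lem:P} and~\ref{lem:Z}, the quotient has $L^2$ norm at most $(k+k\cdot k^{-2}\cdot k^2)k^{-1+o(1)}\Gamma=k^{o(1)}\Gamma$.

(b) Start from $\Delta\eta_i'=\Delta Q_i/Z-\tilde Q_i\Delta Z/(Z\tilde Z)$. Telescoping gives $\Delta Z=\sum_l\beta_l\Delta P_l$ with $|1-\beta_l|\le S+\tilde S+e^{-y}$. It also gives $|\Delta Q_i-\Delta P_i|\le S|\Delta P_i|+\tilde P_i\sum_l|\Delta P_l|$ and $|\tilde Q_i-\tilde P_i|\le\tilde S\tilde P_i$. By Lemma~\ref{lem:Z}, $\|1/(kZ)-1\|_a=O(k^{-0.04})$. H\"older's inequality and \eqref{eq:dP} now yield
\[
\Big\|\Delta\eta_i'-k\Delta P_i+k^2\tilde P_i\sum_{l\ne i}\Delta P_l\Big\|_1\le k^{-0.04+o(1)}\Gamma .
\]
Since $\E\Delta P_l=-ck^{-2}\delta_l(1+O(k^{-0.04}))$, taking expectations proves (b).

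For the last claim, (b) gives $(1+2L)\delta_i-2L\bar\delta=O(k^{-0.03}\Gamma)$. Averaging over $i$ bounds $\bar\delta$, and then each $\delta_i$, by $O(k^{-0.03}\Gamma)$. Thus $\Gamma^2=O(k^{-0.06})\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Suppose all colors have the same admissible law. Then $f:=1-k\E\eta_i'$ is the mean of $(Z-\sum_lQ_l)/Z$. The numerator equals $\frac12(S^2-\sum P_l^2)+O(S^3+e^{-y})$. The estimates above give, for fixed $a$,
\begin{equation}\label{eq:moments}
f=\frac{1+O(k^{-0.03})}{2k},\qquad\E\eta_i'^{\,2}=k^{-2}e^{cq}(1+O(k^{-0.03})),\qquad\|\eta_i'\|_a\le k^{-1+o(1)}.
\end{equation}
So the new law is balanced. It has excess $0$ by Lemma~\ref{lem:P}(b,c), because $1-\eta_i'\ge\max_{l\ne i}P_l$. Thus all iterates are admissible, and admissibility is preserved by weak limits.

When all colors have the same coupling, $\delta_i=\bar\delta$, and Lemma~\ref{lem:contract} shows that one step at least halves $\Gamma$. The iterates therefore converge to a fixed point in the quadratic Wasserstein distance, uniformly in $(y,c)$. Each iterate is weakly continuous in $(e^{-y},c)$, and hence so is the limit. The logarithms in $\Psi$ are uniformly integrable, by admissibility and Lemma~\ref{lem:Z}. So $\Psi$ is continuous.

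Now take $y=\infty$ and the fixed point. By \eqref{eq:moments}, $m=(1-f)/k$ and $q=k^{-2}(1+O(k^{-0.03}))$. Thus $u:=\E P_i=e^{-cm}=k^{-2}(1+(b+L)/k+o(1/k))$. Since $\E Z=1-(1-u)^k$,
\begin{equation}\label{eq:e1}
\ln\E Z=L-cm-\frac1{2k}-\frac{b+L-1}{2k^2}+\frac1{24k^2}+o(k^{-2}).
\end{equation}
For $a\le4$ we have $\E(P_i/u)^a=1+\binom a2cq+O(k^{-2+o(1)})$. Hence $\|P_i/u-1\|_4\le k^{-1/2+o(1)}$ and $\operatorname{Var}Z/(\E Z)^2=2L/k^2+o(k^{-2})$. The martingale differences of $Z$ are bounded by $|P_i-u|$, so $X=Z/\E Z-1$ satisfies $\|X\|_4\le k^{-1+o(1)}$. Now $|\ln(1+X)-X+X^2/2|\le|X|^3(1+(1+X)^{-1})$. By Lemma~\ref{lem:Z} and H\"older's inequality,
\begin{equation}\label{eq:e2}
\E\ln Z=\ln\E Z-L/k^2+o(k^{-2}).
\end{equation}
Next, $-\E\ln(1-\eta\tilde\eta)=\sum_{j\ge1}(\E\eta^j)^2/j$. The terms with $j\ge3$ total at most $\E\eta^6\,\E(1-\eta)^{-2}\le k^{-6+o(1)}$, where we used $1-\eta_i'\ge Z_{il}/Z$. So the edge term of $\Psi$ contributes $\frac{kc}2m^2+\frac L{2k^2}+o(k^{-2})$. Finally,
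\[
-cm+\frac{kc}2m^2=\frac c{2k}(f^2-1)=-L+\frac b{2k}+\frac L{4k^2}+o(k^{-2}).
\]
Combining these with \eqref{eq:e1} and \eqref{eq:e2} gives \eqref{eq:expand}.
\end{proof}

\section{A Starting Density}\label{app:start}

We prove Lemma~\ref{lem:start}. The second moment below exceeds the square of the first by a small exponential factor, which we pay for by uncoloring a few vertices. Put
\[
c=c_-,\qquad\gamma=\frac1{2k},\qquad\alpha=\frac{1+\gamma}k,\qquad\theta=\alpha^2,\qquad c_1=c(1+\theta)\in\mathcal I,\qquad c_2=c(1+\theta)^2 .
\]
Let $\nu$ be the following law on tuples. Each vertex independently joins one uniform set $I_i$ with probability $1-\gamma$, and a uniform pair of sets otherwise. A tuple is \textit{typical} if the number of vertices making each choice is within $n^{2/3}$ of its mean. Typical tuples are regular, and have $\nu$-probability tending to $1$. Two tuples are \textit{distant} if $|I_i\cap J_i|\le3L^{-2/3}n/k$ for all $i$.

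In this appendix $\Pp_I$ is taken at the parameter $c_1$. Its density with respect to $\GG(n,c)$ is
\[
\mathcal L_I=\frac{(1+\theta)^{|E|}e^{-kc\theta(n-1)/2}\,\one[I\text{ is a cover}]}{\Pp_{c_1}[I\text{ is a cover}]} .
\]
A typical cover $I$ is \textit{good} if $|E|\le kcn/2+L^2n$ and all but at most $2^{k^{-1.7}n}$ typical covers are distant from $I$.

\begin{lemma}\label{lem:good}
If $I$ is typical, then $\Pp_I[I\text{ is good}]\ge0.9$.
\end{lemma}
\begin{proof}
The number of edges has mean at most $kcn/2+O(L)n$ and variance $O(n)$, so its bound holds w.h.p. We may also assume sparsity and the conclusions of Lemmas~\ref{lem:core} and~\ref{lem:gap}.

Let $J$ be a typical cover that is not distant from $I$, and choose a coloring $\tau$ inside $J$ with $H(\tau)=0$. All colors are near for $\tau$. By \eqref{eq:core} and \eqref{eq:expansion}, $A\subseteq B$ and $|B|\le|A|/4$. So $A=\emptyset$, that is, $K_i\subseteq J_i$ for all $i$. By maximality, $J$ is determined by the checks $(w,i)$ with $w\in J_i\setminus I_i$. Each of these is weak or fired. Its first blocker is not in $J_i$, so it lies in another $J_l$. That blocker therefore lies in $M$ or heads a weak or fired check.

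We bound the number of checks with these properties. Given that a check is weak, its first blocker is uniform in $I_i$. With probability $O(k^{-0.9})$ this vertex lies in $M$, heads a weak check, or is the first blocker of another weak check. The expected number of such weak checks is $O(k^{-1.8})n$. The other relevant weak checks have distinct first blockers that head fired checks, and at most $3k^{-2}n$ checks fire. By Markov's inequality, with probability at least $0.95$ there are at most $k^{-1.7}n$ relevant checks in total.
\end{proof}

\begin{lemma}\label{lem:pairs}
Summed over distant pairs of typical tuples, $\sum\nu(I)\nu(J)\E[\mathcal L_I\mathcal L_J]\le\exp(k^{-3+o(1)}n)$.
\end{lemma}
\begin{proof}
We omit factors $e^{o(n)}$. Changing the Poisson rate gives
\[
\E[\mathcal L_I\mathcal L_J]=e^{kc\theta^2n/2}\,\Pp_{c_2}[I,J\text{ are covers}]\big/\Pp_{c_1}[I\text{ is a cover}]^2 ,
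\]
which factors over the colors. Fix $i$, and put $\rho_i=|I_i\cap J_i|/n$ and $z=e^{-c_1\alpha}$. Note that $e^{-c_2\alpha}=z+O(Lk^{-4})$. By \eqref{eq:cover}, color $i$ contributes the exponential rate
\begin{equation}\label{eq:single}
-c_1\alpha^2/2-(1-\alpha)z+O(k^{-4})
\end{equation}
to $\Pp_{c_1}[I\text{ is a cover}]$. In the numerator, three independent conditions are needed.

First, $I_i$ and $J_i$ must be $i$-independent. This has rate $-c_2(2\alpha^2-\rho_i^2)/2$. Second, each vertex outside $I_i\cup J_i$ needs an $i$-edge to both sets. This has rate at most $-2z(1-2\alpha+\rho_i)+k^{-4+o(1)}$.

Third, the bipartite graph of $i$-edges between $I_i\setminus J_i$ and $J_i\setminus I_i$ must have no isolated vertex. Its sides have size $N=(\alpha-\rho_i)n+o(n)$ and mean degree $\lambda=c_2(\alpha-\rho_i)$. Put $u=e^{-\lambda}=k^{-2+o(1)}$. Condition on the degrees on one side, with sum $xN$. The numbers of balls in different bins are negatively associated. So the other side has no isolated vertex with probability at most $\exp(-Ne^{-x})\le\exp(-Nu(1+\lambda-x))$. Averaging over degree sequences with no zero gives at most
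\[
\big(e^{-u(1+\lambda)}(e^{\lambda(e^u-1)}-u)\big)^N\le e^{N(-2u+O(\lambda^2u^2))}.
\]
The third condition therefore has rate at most $-2z(\alpha-\rho_i)+k^{-4+o(1)}$.

The terms in $z$ cancel against \eqref{eq:single}. With $x_i=\rho_i/\alpha^2$, we are left with
\[
\frac1n\ln\E[\mathcal L_I\mathcal L_J]\le\frac{c_2\alpha^4}2\sum_i(x_i^2-1)+k^{-3+o(1)}.
\]
Let $\chi_i$ indicate that a given vertex lies in $I_i\cap J_i$. At most two of the $\chi_i$ are nonzero, so $e^{\sum t_i\chi_i}\le1+\frac12\sum\chi_i(e^{2t_i}-1)$ for all real $t_i$. Take $e^{2t_i}=x_i$. Then the vector $(\rho_i)$ has $\nu\otimes\nu$-probability at most $\exp(-\frac{n\alpha^2}2\sum\varphi(x_i))$, where $\varphi(x)=x\ln x-x+1$.

It remains to check that $c_2\alpha^2(x^2-1)-\varphi(x)\le O(L^2/k^2)$ for $0\le x\le3kL^{-2/3}$. We have $c_2\alpha^2\le3L/k$. For $x\le10$, use $\varphi(x)\ge(x-1)^2/20$. For larger $x$, use $\varphi(x)/x^2\ge(\ln x-1)/x\ge3L/k$.
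\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $X=\sum_{I\text{ good}}\nu(I)\mathcal L_I$. By Lemma~\ref{lem:good}, $0.8\le\E X\le1$. For good $I$, the entropy of $\nu$, the bound on $|E|$ and \eqref{eq:single} give
\[
\frac1n\ln\nu(I)=-L-\frac{2L+1}{2k}+O(k^{-2}),\qquad\frac1n\ln\mathcal L_I\le L+\frac Lk-\frac b{2k}+\frac1k+O(L^2/k^2).
\]
Since $(b-1)/k=\epsilon$, each term of $X$ is at most $e^{-0.45\epsilon n}$. The pairs that are not distant thus contribute at most $1$ to $\E X^2$. By Lemma~\ref{lem:pairs} and the Paley--Zygmund inequality, $\Pp[X\ge0.4]\ge\exp(-k^{-2.6}n)$.

When $X\ge0.4$, a greedy choice gives $e^{0.4\epsilon n}$ pairwise distant good covers. So the graph has that many adapted colorings, any two of which differ on at least $0.9n$ vertices.

Apply McDiarmid's inequality to the number of blocks that must be changed to reach a graph with $X\ge0.4$. Its mean is at most $k^{-1.3}n$, so w.h.p.\ it is at most $2k^{-1.3}n$. Uncolor the vertices of those blocks in each of the colorings above. We obtain low colorings of $\GG(n,c)$ in distinct clusters. Hence, at $y=L^2$, w.h.p.
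\[
Y\ge\exp\big((0.4\epsilon-2L^2k^{-1.3})n\big)\ge e^{\epsilon n/3}.\qedhere
\]
\end{proof}

\end{document}
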